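# An asymptotically minimax method for testing reflected scalar diffusions at a fixed sampling frequency

Claude

*Autonomous unpublished manuscript*

## Summary

We determine the best attainable power of a specification test for the drift or the volatility of a stationary scalar diffusion that is reflected in a compact interval and sampled at a fixed frequency. Alternatives lie in a Sobolev ball of known radius and known integer order $p\geqslant2$, and distance is measured away from the boundary. The detection rate is $n^{-2p/(4p+5)}$ for the volatility and $n^{-2p/(4p+9)}$ for the drift. We obtain the limiting minimax power exactly, locally at each smooth member of the model, provided that the parameter space leaves enough room around that member. The constant is governed by the sensitivity of the transition density to its initial state. The optimal test smooths the corresponding score in one variable, uses both directions of time and needs no model for the other coefficient. By contrast, a quadratic test based on the double-kernel estimate misses alternatives at this rate when its nonrandom bandwidths, taken to be at least $n^{-1/2}$, both tend to zero. The same method gives the exact local minimax constants for estimating the two coefficients.

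*Some key words:* Diffusion process; Double-kernel estimator; Low-frequency data; Minimax testing; Pinsker constant; Sensitivity measure; Specification test; Transition density.

## 1. Introduction

Single-factor models for interest rates, such as those of Vasicek (1977), Cox et al. (1985) and Chan et al. (1992), prescribe the coefficients in

$$dX(t)=\mu\{X(t)\}\,dt+\sigma\{X(t)\}\,dB(t),\tag{1·1}$$

where $B$ is a Brownian motion. When the process is recorded at a fixed interval $\Delta$, evidence about $\mu$ and $\sigma$ comes only through the transition density. Fan & Yim (2004) developed a bandwidth selector for the double-kernel estimator of Fan et al. (1996) with this use in view: the estimated density was to support inference about the coefficients and checks of the financial models. This raises two questions. How small a failure of such a model can be detected, and is a good estimate of the transition density the right tool for detecting it?

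Many tests are now available. Aït-Sahalia (1996) compared marginal densities. Hong & Li (2005), Chen et al. (2008) and Aït-Sahalia et al. (2009) used bivariate smoothing of transitions or of their probability integral transforms. Kristensen (2011) tested a model for one coefficient while leaving the other unspecified. These papers establish the behaviour of particular statistics, rather than the best power attainable against other diffusions.

More is known about estimation. Building on the spectral identification of Hansen et al. (1998), Gobet et al. (2004) found the minimax rates for the two coefficients of a reflected diffusion, and Nickl & Söhl (2017) studied Bayesian procedures in that setting. Exact constants are classical in Gaussian sequence models (Pinsker, 1980; Ermakov, 1990; Ingster et al., 2012), and sharp tests exist for a continuously observed diffusion (Brutsche & Rohde, 2022). For fixed $\Delta$ we know of no minimax testing rate for either coefficient, and of no exact constant for testing or estimating it.

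We supply both, in the reflected model of Gobet et al. (2004) and for integer smoothness of at least two. Theorem 1 shows that a rapidly oscillating change of the coefficients that preserves the marginal law acts like a small displacement of the state. The information about this displacement is twice the sensitivity measure of Fan et al. (1996). Theorem 2 shows that a quadratic double-kernel test wastes this information. Theorem 3, our main result, gives a test whose limiting power cannot be improved near any smooth member of the model. Theorem 4 sharpens the estimation rates of Gobet et al. (2004) to exact local constants.

## 2. Information in the transition density

### 2·1. *The model*

Let (1·1) be stationary and reflected at 0 and 1. We observe $X_i=X(i\Delta)$ for $i=0,\ldots,n$, with $\Delta>0$ fixed. Write $f$ for the invariant density and $a=\sigma^2f/2$. The generator is $Lv=(av')'/f$, with Neumann boundary conditions, so that $\sigma^2/2=a/f$ and $\mu=a'/f$. We index the process by $\theta=(a,f)$ and treat the two coefficients together by writing

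$$\beta_\theta=a^{(m-1)}/f=\begin{cases}\sigma^2/2&(m=1),\\ \mu&(m=2).\end{cases}$$

Let $\|\cdot\|$ be the $L^2$ norm, $\|\cdot\|_j$ the norm of the Sobolev space $H^j$, and $\|W\|_{-1}=\sup\{\int Wv:\|v\|_1\leqslant1\}$. Fix an integer $p\geqslant2$, put $s=p+m-1$, and let

$$\Theta=\Big\{(a,f):\ \|a\|_s\leqslant M,\ \|f\|_s\leqslant M,\ a\geqslant1/M,\ f\geqslant1/M,\ \int f=1\Big\}.$$

Up to the constants, this says that $\sigma$ is bounded in $H^s$ and away from zero, and that $\mu$ is bounded in $H^{s-1}$. In particular $\beta_\theta\in H^p$. We call $\theta$ smooth if $a$ and $f$ are infinitely differentiable. A subscript 0 marks a quantity computed at $\theta_0$.

Errors are weighted by a fixed, infinitely differentiable function $\omega\geqslant0$, not identically zero, whose support lies in $(0,1)$.

### 2·2. *The sensitivity measure*

Let $g(y|x)$ be the density of $X_1$ given $X_0=x$. Its sensitivity to the initial state is

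$$I(x)=\int\frac{\{\partial_xg(y|x)\}^2}{g(y|x)}\,dy.$$

Proofs of all theorems are given in the Appendix.

**Theorem 1.** *Let $\theta_j=(a_j,f_0)\in\Theta$ for $j=0,1,2$, and let $W_j$ be any primitive of $1/a_j-1/a_0$. Then*

$$\left|\iint\frac{(g_1-g_0)(g_2-g_0)}{g_0}(y|x)\,f_0(x)\,dx\,dy-2\int W_1W_2\,a_0^2I_0f_0\right|\leqslant C\big(\|W_1\|\,\|W_2\|_{-1}+\|W_1\|_{-1}\|W_2\|\big),$$

*where $C$ depends only on $s$, $M$ and $\Delta$.*

Here $W_j$ is the change in the scale function, and $a_0W_j$ plays the role of a displacement of the state. For oscillating $W_j$ the right-hand side is of smaller order than $\|W_1\|\,\|W_2\|$. The factor 2 arises because each observation ends one transition and begins another.

The volatility and the drift involve one and two derivatives of the scale function, respectively. The effective noise level for $\omega\beta_\theta$ will be

$$V_\theta(x)=\frac{\omega(x)^2\sigma(x)^4}{8f(x)I(x)}=\frac{\omega(x)^2a(x)^2}{2f(x)^3I(x)}.\tag{2·1}$$

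## 3. Specification tests

### 3·1. *The hypotheses*

A model is a set $\mathcal B$ of functions on $[0,1]$ that is bounded in $C^j$ for every $j$. No identifiability condition is imposed. The null hypothesis is

$$\Theta_0=\{\theta\in\Theta:\beta_\theta\in\mathcal B\},$$

assumed nonempty, so the other coefficient is left free. For a given $R>0$, the alternative $\Theta_1(\rho)$ consists of those $\theta\in\Theta$ for which

$$\|\omega(\beta_\theta-\beta)\|\geqslant\rho\ \text{ for every }\beta\in\mathcal B,\qquad\|\{\omega(\beta_\theta-\beta)\}^{(p)}\|\leqslant R\ \text{ for some }\beta\in\mathcal B.$$

We write $d=4m+1$. In lower bounds at a smooth $\theta_0$ we assume that $M\geqslant M_0$, where $M_0$ depends only on $\theta_0$, $R$, $\omega$, $p$, $m$ and $\Delta$. This leaves room in $\Theta$ for the perturbations.

### 3·2. *A double-kernel test*

Let $K$ be the Gaussian kernel and $K_h=K(\cdot/h)/h$. For a completely specified null value $\theta_0$, put

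$$e_i(x,y)=K_{h_1}(X_{i-1}-x)\Big\{K_{h_2}(X_i-y)-\int K_{h_2}(z-y)g_0(z|X_{i-1})\,dz\Big\}.$$

The average of the $e_i$ is a kernel estimate of $f(x)$, multiplied by the difference between the local constant double-kernel estimate and its smoothed null value. With the usual standardisation, the resulting statistic is

$$S_h=n^{-1}(h_1h_2)^{1/2}\sum_{i\ne j}\iint_{\mathbb R^2}e_ie_j.\tag{3·1}$$

**Theorem 2.** *Let $\theta_0\in\Theta_0$ be smooth, let $M\geqslant M_0$, and let $h_1,h_2\in[n^{-1/2},1]$ be nonrandom. Suppose that $\rho_n>0$ and that one of the following holds:*

*(i) $\max(h_1,h_2)\to0$ and $\rho_n=O(n^{-2p/(4p+d)})$;*

*(ii) $h_1\asymp h_2$ and $\rho_n=o(n^{-p/(2p+2m+1)})$.*

*Then, for large $n$, there are $\theta_n\in\Theta_1(\rho_n)$ and a coupling of the samples from $\theta_n$ and $\theta_0$ under which the two values of $S_h$ differ by $o_P(1)$.*

Thus, whenever $S_h$ has a continuous limiting null law, its limiting power against $\theta_n$ equals its size. With comparable bandwidths, the test does not improve on the rate at which $\beta_\theta$ can be estimated. The published tests cited in §1 differ from (3·1) in various respects, and Theorem 2 is asserted only for (3·1).

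### 3·3. *A sensitivity score method*

Theorem 1 suggests regressing the score for the initial state on that state. For a working value of $\theta$, define

$$\eta(x,y)=a(x)\,\partial_x\log g(y|x),\qquad\gamma=\frac{\omega}{fI},\qquad\chi_k=(-1)^{m+1}\frac{(\gamma\phi_k)^{(m)}}{f},$$

where $\phi_k(x)=\sqrt2\sin(\pi kx)$. Using each transition in both directions, let

$$Z_{ik}=\tfrac12\{\chi_k(X_{i-1})\eta(X_{i-1},X_i)+\chi_k(X_i)\eta(X_i,X_{i-1})\}.\tag{3·2}$$

The mean of $Z_{ik}$ is close to the $k$th sine coefficient of $\omega$ times the error in the working value of $\beta_\theta$. Moment conditions based on time reversal go back to Hansen & Scheinkman (1995).

Fix a level $\alpha\in(0,1)$ and a constant $c_0>0$, and put

$$\rho_n=c_0n^{-2p/(4p+d)},\qquad(\pi J)^{2p}=\frac{(4p+d)R^2}{d\rho_n^2},\qquad w_k=\{1-(k/J)^{2p}\}_+.\tag{3·3}$$

These are the weights familiar from the Gaussian theory (Ermakov, 1990; Ingster et al., 2012). The test $\varphi_n^*$ has two steps.

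*Step 1.* Let $n_0=\lfloor n/\log n\rfloor$ and $\delta_n=n^{-1/2}(\log n)^2$. Let $H_\theta$ be the distribution function of $(X_0,X_1)$, and let $\hat H$ be its empirical version from the first $n_0$ transitions. Choose $\hat\theta\in\Theta_0$ with $\sup|\hat H-H_{\hat\theta}|<\delta_n$, for example the first such member of a countable dense subset. If there is none, reject.

*Step 2.* Compute (3·2) at $\hat\theta$ for the last $N=n-2n_0$ transitions, and form

$$T=\frac1{N^2\tau}\sum_kw_k\sum_{i\ne j}Z_{ik}Z_{jk},\qquad\tau^2=\frac{2\|V_{\hat\theta}\|^2}{N^2}\sum_kw_k^2(\pi k)^{4m}.\tag{3·4}$$

Reject if $T>z_\alpha$, where $\Phi(z_\alpha)=1-\alpha$ and $\Phi$ is the standard normal distribution function.

The power is described by

$$u(\theta)=\frac{c_0^{\,2+d/(2p)}}{R^{d/(2p)}\,\|V_\theta\|}\,\{\pi(2p+d)\}^{1/2}\Big(\frac d{4p+d}\Big)^{1/2+d/(4p)}.\tag{3·5}$$

**Theorem 3.** *(a) The test satisfies $\sup_{\theta\in\Theta_0}|E_\theta\varphi_n^*-\alpha|\to0$ and*

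$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_1(\rho_n)}\big[E_\theta\varphi_n^*-\Phi\{u(\theta)-z_\alpha\}\big]\geqslant0.$$

*(b) Let $\theta_0\in\Theta_0$ be smooth and let $M\geqslant M_0$. For any tests $\varphi_n$ with $\limsup E_{\theta_0}\varphi_n\leqslant\alpha$, there are $\theta_n=(a_n,f_0)\in\Theta_1(\rho_n)$ such that $a_n\to a_0$ uniformly, $u(\theta_n)\to u(\theta_0)$ and*

$$\limsup_{n\to\infty}E_{\theta_n}\varphi_n\leqslant\Phi\{u(\theta_0)-z_\alpha\}.$$

Letting $c_0$ be small or large shows that $n^{-2p/(4p+d)}$ is the minimax detection rate. In part (b) the competing test need only have the correct level at the single point $\theta_0$. Hence no limiting minimax power is lost by fitting the model or by leaving the other coefficient unspecified.

## 4. Estimation of the drift and the volatility

The variables (3·2) also give a one-step correction of a preliminary estimate. Fix a smooth $\theta_0\in\Theta$, write $\beta_0=\beta_{\theta_0}$, and consider

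$$\Theta(R)=\big[\theta\in\Theta:\|\{\omega(\beta_\theta-\beta_0)\}^{(p)}\|\leqslant R\big].$$

With $d'=2m+1$, define

$$(\pi J_\theta)^{2p+d'}=\frac{\pi(p+d')(2p+d')R^2n}{p\int V_\theta},\qquad\mathcal R_n(\theta)=\frac{2p+d'}{d'}\,R^2(\pi J_\theta)^{-2p}.\tag{4·1}$$

Choose $\hat\theta$ as in Step 1, but from $\Theta$, taking $\hat\theta=\theta_0$ if no value qualifies. Let $\bar Z_k$ be the average of (3·2) over the last $N$ transitions. On $\{\omega>0\}$, define $\hat\beta$ by applying the weights of Pinsker (1980):

$$\omega\hat\beta=\omega\beta_0+\sum_k\{1-(k/J_{\hat\theta})^p\}_+\Big\{\int\omega(\beta_{\hat\theta}-\beta_0)\phi_k+\bar Z_k\Big\}\phi_k.\tag{4·2}$$

**Theorem 4.** *(a) The estimator satisfies*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta(R)}E_\theta\|\omega(\hat\beta-\beta_\theta)\|^2/\mathcal R_n(\theta)\leqslant1.$$

*(b) Let $M\geqslant M_0$. For any estimators $\tilde\beta_n$, there are $\theta_n=(a_n,f_0)\in\Theta(R)$ such that $a_n\to a_0$ uniformly and*

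$$\liminf_{n\to\infty}E_{\theta_n}\|\omega(\tilde\beta_n-\beta_{\theta_n})\|^2/\mathcal R_n(\theta_n)\geqslant1.$$

The order of $\mathcal R_n$ is that found by Gobet et al. (2004). The difficulty of estimation is measured by $\int V_\theta$, and that of testing by $\int V_\theta^2$.

## 5. Applications

Consider an interest rate reflected at two positive barriers, and rescale the interval between them to $[0,1]$.

*Example 1 (Volatility models).* The constant, square-root and power volatilities of Vasicek (1977), Cox et al. (1985) and Chan et al. (1992) each form a model $\mathcal B$ when their parameters range over a compact set. For $p=2$, the best detection rate is $n^{-4/13}$. The statistic (3·1) with comparable bandwidths misses some departures of every order smaller than $n^{-2/7}$.

*Example 2 (Linearity of the drift).* Chapman & Pearson (2000) questioned the evidence that the drift of the short rate is nonlinear. Take $m=2$ and let $\mathcal B$ be a bounded set of linear functions. For $p=2$, Theorem 3 gives the limiting minimax power against nonlinearities of size $c_0n^{-4/17}$. The hardest alternatives have exactly the marginal law of the null process.

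Our proofs use the reflecting barriers, and do not cover these models on their unbounded state spaces. The procedures require $p$, $R$ and $M$ to be known. We have not studied the computation of Step 1 or the finite-sample performance.

## Appendix

### *Proofs*

Positive constants $c$ and $C$ may change at each appearance. They do not depend on $n$, and in Lemmas 1–4 they are uniform over $\Theta$. We use repeatedly the interpolation inequality $\|v\|_j\leqslant C\|v\|^{1-j/k}\|v\|_k^{j/k}$ and the fact that $H^j$ on an interval is an algebra for $j\geqslant1$.

Let $0=\lambda_0<\lambda_1<\cdots$ be the eigenvalues of $-L$, with eigenfunctions $\psi_j$ orthonormal in $L^2(f)$, and let $P=e^{\Delta L}$. Then $g(y|x)=q(x,y)f(y)$, where

$$q(x,y)=\sum_je^{-\lambda_j\Delta}\psi_j(x)\psi_j(y).$$

Put $\dot q=\partial q/\partial\Delta$, $F(x)=\int_0^xf$ and $\Pi(x)=x(1-x)$. Also let

$$A(x,y)=a(x)\partial_xq(x,y)=\int_0^x\dot q(z,y)f(z)\,dz,$$

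so that $\eta=A/q$ and $a^2I=\int(A^2/q)f\,dy$.

**Lemma 1.** *The functions $q(\cdot,y)$, $\dot q(\cdot,y)$ and $A(\cdot,y)$ are bounded in $H^{s+1}$, uniformly in $y$, and $q$, $\dot q$ and $A$ are uniformly Lipschitz on $[0,1]^2$. Moreover,*

$$q\geqslant c,\qquad\Big|\int_0^x\psi_1f\Big|\geqslant c\,\Pi(x),\qquad I\geqslant c\,\Pi^2.$$

*Proof.* The minimax characterisation of eigenvalues gives $\lambda_j\asymp j^2$. Iterating $a\psi_j'=-\lambda_j\int_0^x\psi_jf$ bounds $\|\psi_j\|_{s+1}$ by a polynomial in $j$. The regularity assertions follow from the series and the symmetry of $q$ and $\dot q$.

In the coordinate $z=F(x)$, the generator is $\partial_z(af\,\partial_z)$ and $q$ is its Neumann heat kernel. Extend $af$ evenly and periodically. By the method of images, $q$ dominates the heat kernel on the line. The latter has a Gaussian lower bound whose constants depend only on the upper and lower bounds of $af$ (Aronson, 1967). Hence $q\geqslant c$.

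By Sturm's theorem $\psi_1$ changes sign once, so we may assume that $b(x)=\int_0^x\psi_1f$ is nonnegative. Then $\psi_1$ decreases. Thus $b\circ F^{-1}$ is concave, vanishes at 0 and 1, and has maximum $\frac12\int|\psi_1|f\geqslant1/(2\sup|\psi_1|)$. This gives $b\geqslant c\Pi$. Finally,

$$e^{-\lambda_1\Delta}|\psi_1'(x)|=\Big|\int\partial_xq\,\psi_1f\,dy\Big|\leqslant I(x)^{1/2}\sup|\psi_1|,$$

and $|\psi_1'|=\lambda_1b/a$. □

It follows that $\eta(\cdot,y)$ is bounded in $H^{s+1}\subset C^2$, that $\gamma$ and $V_\theta$ are bounded in $H^s\subset C^m$, and that $\int V_\theta\geqslant c$. The chain is uniformly ergodic. The spectral gap gives, for any function $v$ with values in a Hilbert space,

$$E\Big|\sum_{i=1}^N\{v(X_{i-1},X_i)-Ev\}\Big|^2\leqslant CN\,E|v|^2.\tag{A·1}$$

**Lemma 2.** *Let $\theta,\theta_0\in\Theta$, and let $\nu$ be the minimum of $\|\Pi W\|$ over the primitives $W$ of $1/a-1/a_0$. Let $\psi$ be the first nonconstant eigenfunction under $\theta_0$, with $P_0\psi=\kappa\psi$. Then*

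$$\|q-q_0\|+\|\dot q-\dot q_0\|\leqslant C(\nu+\|f-f_0\|),\qquad\nu\leqslant C(\|P\psi-\kappa\psi\|+\|f-f_0\|).$$

*Proof.* The operator $G$ that annihilates constants and inverts $-L$ on centred functions has, with respect to $f(y)\,dy$, the bounded kernel

$$G(x,y)=\int_0^1\{1(x\leqslant z)-F(z)\}\{1(y\leqslant z)-F(z)\}\frac{dz}{a(z)}.\tag{A·2}$$

Its eigenvalues $z_j$ are 0 and the $1/\lambda_j$. The kernels $q-1$ and $\dot q$ represent $\Psi(G)$ for $\Psi(z)=e^{-\Delta/z}$ and $\Psi(z)=-z^{-1}e^{-\Delta/z}$, respectively, with $\Psi(0)=0$. In both cases $|\Psi'(z)|\leqslant Cz$.

When $G$ and $G_0$ act on the same space, we have the divided-difference identity (Birman & Solomyak, 2003)

$$\langle\psi_j,\{\Psi(G)-\Psi(G_0)\}\psi_{0k}\rangle=\frac{\Psi(z_j)-\Psi(z_{0k})}{z_j-z_{0k}}\,\langle\psi_j,(G-G_0)\psi_{0k}\rangle.\tag{A·3}$$

Here $0/0=0$, and both sides equal $\{\Psi(z_j)-\Psi(z_{0k})\}\langle\psi_j,\psi_{0k}\rangle$. The ratio is at most $C(z_j+z_{0k})\leqslant C$ in absolute value.

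First change $f$ alone. Transfer the operators to $L^2(dx)$ by conjugating with $f^{1/2}$ and $f_0^{1/2}$. By (A·2), their Hilbert–Schmidt distance is at most $C\|f-f_0\|$. By (A·3), the functions $q$, $\dot q$ and $P\psi$ change by at most $C\|f-f_0\|$ in $L^2$. We may therefore assume that $f=f_0$.

Now (A·3) bounds $\|\Psi(G)-\Psi(G_0)\|_{\rm HS}$ by $C\{\|(G-G_0)G\|_{\rm HS}+\|(G-G_0)G_0\|_{\rm HS}\}$. For centred $v$ with $|v|\leqslant1$, put $b_v(z)=\int_0^zvf$, so that $|b_v|\leqslant C\Pi$ and $|b_v'|\leqslant C$. Then

$$(G-G_0)v(x)=\int\{1(x\leqslant z)-F(z)\}b_v(z)W'(z)\,dz.\tag{A·4}$$

Integration by parts bounds its absolute value by

$$C\Big\{\Pi(x)|W(x)|+\int_0^xz|W(z)|\,dz+\int_x^1(1-z)|W(z)|\,dz\Big\}.$$

Hardy's inequality $\|\int_x^1v(z)z^{-1}dz\|\leqslant2\|v\|$ and its mirror image show that the $L^2$ norm of (A·4) is at most $C\nu$. Applying this to the columns of the kernels $G$ and $G_0$ proves the first inequality.

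For the second, let $y=(G-G_0)\psi=(G-z_{01})\psi$. Since $|z-z_{01}|\leqslant C|e^{-\Delta/z}-\kappa|$ on the spectrum of $G$, we have $\|y\|\leqslant C\|P\psi-\kappa\psi\|$. By (A·4), $y'=-b_\psi W'$, so one primitive is

$$W(x)=-\frac{y(x)}{b_\psi(x)}-\int_{1/2}^x\frac{y\,b_\psi'}{b_\psi^2}.$$

For $x\leqslant\frac12$, Lemma 1 gives $\Pi(x)|W(x)|\leqslant C|y(x)|+C\int_x^1|y(z)|z^{-1}dz$. The case $x>\frac12$ is symmetric, and Hardy's inequality yields $\nu\leqslant C\|y\|$. □

Uniformly Lipschitz functions that converge in $L^2$ converge uniformly. Lemma 2 and interpolation therefore show that

$$\nu+\|f-f_0\|\to0\quad\text{implies}\quad g-g_0,\ \ a^2I-a_0^2I_0,\ \ V_\theta-V_{\theta_0}\to0\ \text{ uniformly}.\tag{A·5}$$

*Proof of Theorem 1.* Let $\theta=(a,f_0)$, let $W$ be any primitive of $1/a-1/a_0$, and write $D=q-q_0=\Lambda+\Gamma$, where

$$\Lambda(x,y)=W(x)A_0(x,y)+W(y)A_0(y,x).$$

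Since $\partial_xD=A_0W'(x)+(A-A_0)/a(x)$, we have

$$\partial_x\Gamma=(A-A_0)/a(x)-W(x)\partial_xA_0(x,y)-W(y)\partial_x\{A_0(y,x)\}.$$

Lemma 2 and symmetry give

$$\|\Gamma\|_1\leqslant C\|W\|.\tag{A·6}$$

We next show that, for $v\in H^1([0,1]^2)$,

$$\Big|\iint\Lambda v\Big|+\Big|\iint Dv\Big|\leqslant C\|v\|_1\|W\|_{-1}.\tag{A·7}$$

The bound for $\Lambda$ holds because $A_0$ is Lipschitz. For $D$, it suffices to treat $\iint Dv\,f_0(x)f_0(y)$. Expand $v$ in the basis $\psi_j(x)\psi_{0k}(y)$, in which $\|v\|_1^2\asymp\sum(1+\lambda_j+\lambda_{0k})v_{jk}^2$. Form $\tilde v$ by multiplying each $v_{jk}$ by the ratio in (A·3) and deleting the terms with $jk=0$. Then $\|\tilde v\|_1\leqslant C\|v\|_1$, and $\tilde v$ is centred in each variable. By (A·2) and (A·3), the integral equals

$$\int\mathcal QW'=-\int\mathcal Q'W,\qquad\mathcal Q(z)=\int_0^z\!\!\int_0^z\tilde v(x,y)f_0(x)f_0(y)\,dx\,dy,$$

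since $\mathcal Q(0)=\mathcal Q(1)=0$. The derivative $\mathcal Q''$ consists of integrals of first derivatives of the integrand and twice its restriction to the diagonal. The trace theorem gives $\|\mathcal Q'\|_1\leqslant C\|\tilde v\|_1$, and (A·7) follows.

Put $[v_1,v_2]=\iint v_1v_2f_0(x)f_0(y)/q_0$. The double integral in the theorem is

$$[D_1,D_2]=[\Gamma_1,D_2]+[\Lambda_1,\Gamma_2]+[\Lambda_1,\Lambda_2].$$

The first two terms satisfy the required bound by (A·6) and (A·7). The third equals

$$2\int W_1W_2a_0^2I_0f_0+2\,[W_1(x)A_0(x,y),\,W_2(y)A_0(y,x)],$$

and the last bracket is at most $C\|W_1\|_{-1}\|W_2\|$ in absolute value. □

**Lemma 3.** *Let $\theta,\theta_0\in\Theta$ satisfy $\sup|H_\theta-H_{\theta_0}|\leqslant t^{s+1}$, with $t\leqslant1$. Put*

$$\xi=\omega(\beta_\theta-\beta_{\theta_0}),\qquad\xi_k=\int\xi\phi_k,\qquad r(x)=\int\eta_0(x,y)g(y|x)\,dy,$$

*and compute (3·2) at $\theta_0$. Then*

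$$\nu+\|f-f_0\|+\|r\|\leqslant Ct^s,\qquad\|\xi\|\leqslant Ct^{p-1},\qquad\sum_{k\geqslant1}(E_\theta Z_{ik}-\xi_k)^2\leqslant Ct^{2p}.$$

*Proof.* We have $\int_0^xfP\psi=\psi(1)H_\theta(x,1)-\int H_\theta(x,y)\psi'(y)\,dy$. Hence both $f-f_0$ and $fP\psi-\kappa f_0\psi$ have primitives that are $O(t^{s+1})$ and bounded in $H^{s+1}$. By interpolation, both functions are $O(t^s)$ in $L^2$. Lemma 2 now shows that $\nu$, $\|q-q_0\|$, $\|A-A_0\|$ and $\|\partial_x(A-A_0)\|$ are $O(t^s)$. So is $\|r\|$, because $\int\eta_0g_0\,dy=0$.

Take the primitive $W$ that attains $\nu$. In the rest of the proof, norms refer to a compact subinterval of $(0,1)$ containing the support of $\omega$, and error terms are measured in $L^2$. By interpolation,

$$\|W\|_j+\|f-f_0\|_j\leqslant Ct^{s-j}\quad(0\leqslant j\leqslant s),\qquad\|W\|_{s+1}\leqslant C.$$

Differentiating $r=\int\eta_0(qf-q_0f_0)\,dy$ gives $r'=a_0^2I_0W'+r_1$, where

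$$r_1=\int\partial_x\eta_0\,(qf-q_0f_0)\,dy+\frac1a\int\eta_0\,(Af-A_0f_0)\,dy.$$

Thus $\|r_1\|\leqslant Ct^s$. Since $\partial_x(q-q_0)=A_0W'+(A-A_0)/a$, we also have $\|r_1'\|\leqslant Ct^{s-1}$. Recalling that $p=s-m+1$, we obtain

$$r^{(m)}=a_0^2I_0W^{(m)}+O(t^p),\qquad\|r\|_m\leqslant Ct^{p-1}.$$

Furthermore, $\|r(f/f_0-1)\|_m\leqslant Ct^{2p-2}\leqslant Ct^p$.

On the other hand,

$$a-a_0=-a_0^2W'+aa_0^2(W')^2.\tag{A·8}$$

Here $\|(W')^2\|\leqslant C\|W\|_1\|W\|_2\leqslant C\|W\|\,\|W\|_3\leqslant Ct^s$. Also $\|(W')^2\|_1\leqslant C\|W'\|\leqslant Ct^{s-1}$, because $W''$ is bounded. Consequently

$$\xi=-\omega a_0^2W^{(m)}/f_0+O(t^p)=-\gamma_0(rf/f_0)^{(m)}+O(t^p),$$

which gives the bound on $\|\xi\|$. By reversibility and integration by parts,

$$E_\theta Z_{ik}=\int\chi_krf=-\int\phi_k\,\gamma_0(rf/f_0)^{(m)}.$$

Parseval's identity completes the proof. □

We shall need an elementary limit. Let $\tilde\phi_k$ denote either the sine or the cosine system. Then $\int V_\theta\tilde\phi_k\tilde\phi_l=\hat V_{k-l}\pm\hat V_{k+l}$, where $\hat V_j=\int V_\theta\cos(\pi jx)\,dx$. Uniformly in $\theta$ we have $\hat V_j=O(j^{-2})$, and $\sum_{j\in\mathbb Z}\hat V_j^2=\|V_\theta\|^2$. Hence, for continuous $v$ and $J\to\infty$,

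$$\frac1J\sum_{k,l\leqslant J}v(k/J)v(l/J)\Big(\int V_\theta\tilde\phi_k\tilde\phi_l\Big)^2=\|V_\theta\|^2\int_0^1v^2+o(1).\tag{A·9}$$

From now on $t=(2\delta_n)^{1/(s+1)}$. Since $4p+d=4s+5$, the cut-offs in (3·3) and (4·1) are $O(n^{2/(4s+5)})$. For any $J$ of this order,

$$tJ=O(n^{-c}),\qquad J=O(n^{2/13}).\tag{A·10}$$

**Lemma 4.** *Let $\theta,\theta_0\in\Theta$ vary with $n$ and satisfy $\sup|H_\theta-H_{\theta_0}|\leqslant2\delta_n$. Let $J\to\infty$ with $J=O(n^{2/(4s+5)})$. Let $w_k=w(k/J)1(k\leqslant J)$ for a fixed continuous $w\geqslant0$ that is not identically zero on $[0,1]$. Compute $\bar Z_k$, $T$ and $\tau$ at $\theta_0$. Then, under $\theta$,*

$$\sum_kw_k\operatorname{var}(\bar Z_k)=\frac{1+o(1)}N\Big(\int V_{\theta_0}\Big)\sum_kw_k(\pi k)^{2m}.$$

*Moreover, for each $z$,*

$$\operatorname{pr}(T>z)=\Phi(Q/\tau-z)+o(1),\qquad Q=\sum_kw_k(E_\theta Z_{ik})^2.$$

*Proof.* Number the transitions $1,\ldots,N$. Let $Z_i$ and $\chi$ be the vectors with coordinates $J^{-m}w_k^{1/2}Z_{ik}$ and $J^{-m}w_k^{1/2}\chi_k$. By Leibniz's rule and orthogonality,

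$$|\chi(x)|\leqslant CJ^{1/2},\qquad\int(v^{\rm T}\chi)^2\leqslant C|v|^2\ \text{ for every vector }v.\tag{A·11}$$

Write $Z_i=Y_i+b(X_{i-1})$, where

$$b(x)=E(Z_i|X_{i-1}=x)=\tfrac12\chi(x)r(x)+\tfrac12\int\chi(y)\eta_0(y,x)g(y|x)\,dy.$$

Integrating by parts $m$ times shows that the last vector has length $O(J^{-m})$. Hence $E|b|^2\leqslant C(Jt^{2s}+J^{-2})\to0$. By (A·1), $N^{-1/2}\sum\{b(X_{i-1})-Eb\}\to0$ in mean square.

The $Y_i$ are martingale differences with covariance matrix

$$\Sigma=\tfrac12\int\chi\chi^{\rm T}E\{\eta_0(x,X_1)^2|X_0=x\}f(x)\,dx+\tfrac12E\{\chi(X_0)\chi(X_1)^{\rm T}\eta_0(X_0,X_1)\eta_0(X_1,X_0)\}-Ebb^{\rm T}.$$

By (A·11), $\Sigma$ has bounded operator norm, and its last two terms have bounded Frobenius norm. By (A·5), Leibniz's rule and (2·1), its first term is within $o(1)$, in operator norm, of the matrix with entries

$$J^{-2m}(w_kw_l)^{1/2}\int V_{\theta_0}\phi_k^{(m)}\phi_l^{(m)}.$$

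Taking traces proves the variance formula and shows that $\operatorname{tr}\Sigma\asymp J$. By (A·9), $2\operatorname{tr}\Sigma^2\sim\tilde\tau^2$, where $\tilde\tau=N\tau J^{-2m}\asymp J^{1/2}$.

By (A·1), $N^{-1}\sum|Z_i|^2=\operatorname{tr}\Sigma+o_P(1)$. Put $v_n=N^{1/2}EZ_i$ and $c_n=(\operatorname{tr}\Sigma+z\tilde\tau)^{1/2}$, so that $c_n\asymp J^{1/2}$. The event $T>z$ has the form

$$\Big|v_n+N^{-1/2}\sum Y_i\Big|>c_n+o_P(1).\tag{A·12}$$

We apply Lindeberg's replacement method. Let $\Psi(x)=\Psi_0(|v_n+x|-c_n)$, where $\Psi_0$ is smooth and has a compactly supported derivative. Since $c_n\to\infty$, the first three derivatives of $\Psi$ have uniformly bounded operator norms. Replace $Y_N,\ldots,Y_1$ in turn by independent centred Gaussian vectors $\mathcal N_i$ with covariance $\Sigma$. The first-order terms vanish, and the third-order terms total $O(J^{3/2}N^{-1/2})$. The second-order term at step $i$ is

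$$\frac1{2N}E\operatorname{tr}\Big[\nabla^2\Psi\Big\{N^{-1/2}\Big(\sum_{j<i}Y_j+\sum_{j>i}\mathcal N_j\Big)\Big\}\{E(Y_iY_i^{\rm T}|X_{i-1})-\Sigma\}\Big].$$

The last factor has mean zero and trace norm $O(J)$. Delete the latest $\ell=\lceil(\log n)^2\rceil$ vectors $Y_j$, or all of them if there are fewer. This changes the Hessian by $O(\ell J^{1/2}N^{-1/2})$ in operator norm, and the remaining expectation is $O(Je^{-c\ell})$ by uniform ergodicity. The total replacement error is therefore $O(\ell J^{3/2}N^{-1/2})=o(1)$, by (A·10).

For the Gaussian vector,

$$|v_n+\mathcal N_1|^2-\operatorname{tr}\Sigma=|v_n|^2+O_P(|v_n|)+(|\mathcal N_1|^2-\operatorname{tr}\Sigma).$$

The last term divided by $\tilde\tau$ is asymptotically standard normal, because the eigenvalues of $\Sigma$ are bounded and $\tilde\tau\to\infty$. Also $|v_n|^2/\tilde\tau=Q/\tau$. Moving $c_n$ by $\epsilon$ moves $z$ by $O(\epsilon)$, so smooth upper and lower approximations to the indicator of (A·12) give the result. □

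*Proof of Theorem 3(a).* The chain of pairs satisfies a Doeblin condition, uniformly in $\theta$. For such a chain, an average of $n_0$ values of a $[0,1]$-valued function deviates from its mean by more than $\epsilon\geqslant C/n_0$ with probability at most $2\exp(-cn_0\epsilon^2)$ (Glynn & Ormoneit, 2002). A grid of mesh $1/n$ gives

$$\operatorname{pr}(\sup|\hat H-H_\theta|\geqslant\delta_n)\leqslant Cn^2\exp\{-c(\log n)^3\}.\tag{A·13}$$

The samples used in the two steps are within $Ce^{-cn_0}$, in total variation, of being independent. Outside the event in (A·13), Step 1 does not reject a true hypothesis. When it does not reject, we may treat $\hat\theta$ as a nonrandom $\theta_0$ to which Lemmas 3 and 4 apply. Since $\tau\asymp\rho_n^2\asymp J^{-2p}$, Lemma 3 and (A·10) give

$$(Q/\tau)^{1/2}=\Big(\sum_kw_k\xi_k^2/\tau\Big)^{1/2}+o(1).\tag{A·14}$$

Let $\theta\in\Theta_0$. Since $|E_\theta Z_{ik}|\leqslant Ck^m\|r\|$, Lemma 3 gives $|\xi_k|\leqslant Ck^mt^p$. Both $\beta_\theta$ and $\beta_{\theta_0}$ belong to $\mathcal B$, so also $|\xi_k|\leqslant C_jk^{-j}$ for every $j$. Hence $\|\xi\|=O(t^{p-\epsilon})$ for every $\epsilon>0$, and $\|\xi\|=o(\rho_n)$ by (A·10). Lemma 4 shows that the rejection probability tends to $\alpha$.

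Now let $\theta\in\Theta_1(\rho_n)$, so that $\|\xi\|\geqslant\rho_n$. For some $\beta\in\mathcal B$, the function $\xi_*=\omega(\beta-\beta_{\theta_0})$ satisfies $\|(\xi-\xi_*)^{(p)}\|\leqslant R$. Expanding the square and integrating by parts, we get

$$\|\xi^{(p)}\|^2\leqslant R^2+2\|\xi\|\,\|\xi_*^{(2p)}\|=R^2+o(1).$$

As $\xi$ vanishes near 0 and 1,

$$\sum_kw_k\xi_k^2\geqslant\|\xi\|^2-\frac{\|\xi^{(p)}\|^2}{(\pi J)^{2p}}\geqslant\Big\{\frac{4p}{4p+d}-o(1)\Big\}\rho_n^2.\tag{A·15}$$

A Riemann sum gives

$$\sum_kw_k^2(\pi k)^{4m}\sim\frac{8p^2(\pi J)^d}{\pi d(2p+d)(4p+d)}.\tag{A·16}$$

By (A·5), the right-hand side of (A·15) divided by $\tau$ is therefore $u(\theta)+o(1)$. The result follows from (A·14) and Lemma 4. □

*Proof of Theorem 4(a).* The right-hand side of (4·2) is bounded by a power of $n$. By (A·13) and the near independence of the two samples, we may again treat $\hat\theta$ as nonrandom, with $\sup|H_\theta-H_{\hat\theta}|\leqslant2\delta_n$. Then $J=J_{\hat\theta}\sim J_\theta$, by (A·5).

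Each weight differs from one by at most $(k/J)^p$. By Lemma 3, the bias has norm at most $R(\pi J)^{-p}+O(t^p)$, and $t^p=o(J^{-p})$. Lemma 4, with $w(x)=(1-x^p)^2$, shows that the integrated variance is asymptotic to

$$\frac{\int V_\theta}n\,\frac{2p^2(\pi J)^{d'}}{\pi d'(p+d')(2p+d')}\sim\frac{2p}{d'}R^2(\pi J)^{-2p}.$$

Adding the squared bias gives $\{1+o(1)\}\mathcal R_n(\theta)$. □

The remaining proofs share one construction. Let $\theta_0$ be smooth, so that $I_0$ is infinitely differentiable by the proof of Lemma 1. Let $U$ be infinitely differentiable with support in $(0,1)$. For $J\to\infty$, put

$$\zeta=\sum_{k\leqslant J}\alpha_k\phi_k,\qquad W=U\zeta,\qquad\frac1a=\frac1{a_0}+W',\qquad f=f_0,\qquad U_1=\frac{\omega a_0^2U}{f_0}.\tag{A·17}$$

**Lemma 5.** *Uniformly over $\|\zeta\|\leqslant CJ^{-s-1}$, we have $\sup|a-a_0|\to0$ and*

$$\|a-a_0\|_s\leqslant\sup|a_0^2U|\,\|\zeta^{(s+1)}\|+o(1).$$

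*The function $\xi=\omega(\beta_\theta-\beta_{\theta_0})$ satisfies*

$$\|\xi+U_1\zeta^{(m)}\|=o(J^{-p}),\qquad\|\xi^{(p)}+U_1\zeta^{(s+1)}\|=o(1),\qquad\inf_{\beta\in\mathcal B}\|\omega(\beta_\theta-\beta)\|\geqslant\|\xi\|-o(J^{-p}).$$

*If the $\alpha_k$ are independent and centred, with $|\alpha_k|\leqslant CJ^{-s-3/2}$, then, for each $j\geqslant0$,*

$$\|U_1\zeta^{(j)}\|^2=\|U_1\|^2\sum_k(\pi k)^{2j}E\alpha_k^2+o_P(J^{2j-2s-2}).$$

*Proof.* We have $\|W\|_j\leqslant CJ^{j-s-1}$. Hence $\sup|W'|\to0$ and $a$ is bounded in $H^s$. The product inequality $\|(W')^2\|_j\leqslant C\sup|W'|\,\|W'\|_j$ makes the quadratic term in (A·8) negligible. In its linear term, each derivative that does not fall on $\zeta$ saves a factor $J$. This proves the bounds on $a-a_0$ and the approximations of $\xi$ and $\xi^{(p)}$.

One integration by parts shows that the projection of $U_1\zeta^{(m)}$ on $\{\phi_k:k\leqslant J^{1/2}\}$ has norm $O(J^{-p-1/2})$. The complementary projection of $\omega(\beta_{\theta_0}-\beta)$ is smaller than any power of $J^{-1}$, uniformly over $\mathcal B$. This proves the bound on the infimum.

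Finally, $J^{2s+2-2j}\|U_1\zeta^{(j)}\|^2$ is a quadratic form in the bounded independent variables $J^{s+3/2}\alpha_k$. Its matrix has operator norm $O(1/J)$, so its variance is $O(1/J)$. Its mean is as stated because $\int U_1^2\tilde\phi_k^2\to\|U_1\|^2$. □

In each application below, $\|\zeta^{(s+1)}\|$ is at most $2R/\|U_1\|$ with probability tending to one. The bound on $\|a-a_0\|_s$ then determines $M_0$.

*Proof of Theorem 3(b).* Write $V=V_{\theta_0}$ and $u=u(\theta_0)$. In (A·17), take $J$ from (3·3) and $U=\omega/(2f_0^2I_0)$. Then

$$U_1=V,\qquad2U^2a_0^2I_0f_0=V.$$

Let $\alpha_k=\varepsilon_k\varsigma_k$, where the $\varepsilon_k$ are independent random signs. Take $\varsigma_k^2$ proportional to $(\pi k)^{2m}w_k$, normalised by $\|V\|^2\sum(\pi k)^{2m}\varsigma_k^2=\rho_n^2$. Riemann sums, (3·3) and (A·16) give

$$\|V\|^2\sum_k(\pi k)^{2s+2}\varsigma_k^2\to R^2,\qquad\tfrac12n^2\|V\|^2\sum_k\varsigma_k^4\to u^2.\tag{A·18}$$

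By Lemma 5, under this prior,

$$\|\xi\|/\rho_n\to1,\qquad\|\xi^{(p)}\|\to R\quad\text{in probability}.\tag{A·19}$$

We have $n\asymp J^{2s+5/2}$ and, for every choice of signs,

$$\|W\|\leqslant CJ^{-s-1},\qquad\|W\|_{-1}\leqslant C\Big(\sum_k\varsigma_k^2/k^2\Big)^{1/2}\leqslant CJ^{-s-2},\qquad\sup|W|\leqslant CJ^{-s-1/2}.$$

Let $\mathcal L$ be the likelihood ratio with respect to $\theta_0$, averaged over the prior. We first bound its second moment. For two draws from the prior, the null expectation of the product of their likelihood ratios is $\langle1,\mathcal K^n1\rangle$. Here $\mathcal K$ is the self-adjoint operator on $L^2(f_0)$ with kernel

$$q_1q_2/q_0=q_0+D_1+D_2+D_1D_2/q_0.$$

Split the space into the constants and their orthogonal complement, noting that $D_1$ and $D_2$ annihilate constants. The first diagonal block is $1+[D_1,D_2]$. The second has norm at most $1-c$ for large $n$, and the off-diagonal block has norm at most $C\|D_1D_2\|$. Therefore

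$$\|\mathcal K\|_{\rm op}\leqslant1+[D_1,D_2]+C\|D_1D_2\|^2.$$

By (A·6) and the embedding $H^1\subset L^4$, we have $\|D_j\|_{L^4}\leqslant C\sup|W_j|$, so $n\|D_1D_2\|^2\to0$. The error in Theorem 1, multiplied by $n$, is $O(J^{-1/2})$. Hence

$$E_0\mathcal L^2\leqslant\{1+o(1)\}E\exp(\varepsilon^{\rm T}\Xi\varepsilon'),\qquad\Xi_{kl}=n\varsigma_k\varsigma_l\int V\phi_k\phi_l,$$

where $\varepsilon'$ is an independent copy of $\varepsilon$.

Using $\cosh x\leqslant e^{x^2/2}$ twice replaces both sign vectors by Gaussian vectors, and bounds the last expectation by $\det(\mathrm{Id}-\Xi^2)^{-1/2}$. The operator norm of $\Xi$ is $O(J^{-1/2})$, and $\frac12\operatorname{tr}\Xi^2\to u^2$ by (A·9) and (A·18). Thus

$$\limsup E_0\mathcal L^2\leqslant e^{u^2}.\tag{A·20}$$

We next show that the statistic $T$, computed at $\theta_0$, accounts for all of this second moment; compare Janson (1995). The indicator of a rectangle is within $CJ^{-1/2}$, in $L^2$, of a function with $H^1$ norm at most $CJ^{1/2}$. By Lemma 2 and (A·7),

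$$\sup|H_\theta-H_{\theta_0}|\leqslant CJ^{-s-3/2}=o(n^{-1/2}).$$

Lemma 4 therefore applies. Under $\theta_0$, $T$ converges in law to a standard normal variable $\mathcal N$. Under the mixture, (A·14), (A·15) and (A·19) give $\liminf\operatorname{pr}(T>z)\geqslant\Phi(u-z)$ for each $z$.

Let $\ell_b(x)=\min\{b,\exp(ux-u^2/2)\}$, a bounded increasing function. By (A·20),

$$\limsup_{n\to\infty}E_0\{\mathcal L-\ell_b(T)\}^2\leqslant e^{u^2}-2E\ell_b(\mathcal N+u)+E\ell_b(\mathcal N)^2,$$

and the right-hand side tends to zero as $b\to\infty$. With $\lambda=\exp(uz_\alpha-u^2/2)$, any test satisfies

$$E_0\{\ell_b(T)\varphi_n\}\leqslant\lambda E_0\varphi_n+E_0\{\ell_b(T)-\lambda\}_+.$$

Letting $n\to\infty$ and then $b\to\infty$, we find that the average power satisfies

$$\limsup E_0(\mathcal L\varphi_n)\leqslant\lambda\alpha+E(e^{u\mathcal N-u^2/2}-\lambda)_+=\Phi(u-z_\alpha).$$

Finally, carry out the construction with $(1+\epsilon)c_0$ and $(1-\epsilon)R$ in place of $c_0$ and $R$. By Lemma 5 and (A·19), the prior probability of the original $\Theta_1(\rho_n)$ then tends to one. Since (3·5) is continuous in $c_0$ and $R$, letting $\epsilon\to0$ sufficiently slowly yields $\theta_n$. The convergence $u(\theta_n)\to u$ follows from (A·5). □

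*Proof of Theorem 4(b).* Write $V=V_{\theta_0}$ and take $J=J_{\theta_0}\asymp n^{1/(2s+3)}$. Let $\bar\omega$ be infinitely differentiable, with values in $[0,1]$ and support in $(0,1)$, and equal to one on the support of $\omega$. In (A·17) take $U=\bar\omega(2a_0^2I_0f_0)^{-1/2}$, so that $U_1=V^{1/2}$.

Fix $\epsilon\in(0,1)$ and a smooth, compactly supported density with mean zero, variance one and Fisher information at most $1+\epsilon$. For $\epsilon J\leqslant k<J$, let $\alpha_k/\varsigma_k$ be independent draws from this density, where

$$\varsigma_k^2=(1-\epsilon)n^{-1}\{(J/k)^p-1\}.$$

Set the other $\alpha_k$ to zero. By Lemma 5 and (4·1), $\|\xi^{(p)}\|^2\leqslant(1-\epsilon)R^2+o_P(1)$, so $\theta\in\Theta(R)$ with prior probability tending to one.

The whole support of the prior lies in a class $\Theta$ with a larger, fixed $M$, and on it $\|\xi\|\leqslant CJ^{-p}$. We may project the estimate $\omega(\tilde\beta_n-\beta_0)$ of $\xi$ on this ball. The exceptional prior event then contributes $o(J^{-2p})$ to the Bayes risk, as does the replacement of $\xi$ by $-V^{1/2}\zeta^{(m)}$.

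By Lemma 2, $q$ is a Lipschitz function of $(\alpha_k)$ with values in $L^2$, and so is weakly differentiable. It is also bounded above and below. Consider a direction $v$, with increment $W_v=U\sum v_k\phi_k$ and $\|W_v\|_{-1}\leqslant C|v|/J$. Theorem 1, applied at the current parameter value, and (A·5) bound the Fisher information of one transition by

$$2\int W_v^2a^2If_0+O(|v|^2/J)\leqslant\{1+o(1)\}|v|^2.$$

The scores of successive transitions are uncorrelated and the initial law is fixed. The information matrix of the sample is therefore at most $n\{1+o(1)\}\mathrm{Id}$.

The van Trees inequality states that the Bayes mean squared error matrix dominates the inverse of the sum of the average Fisher information and the prior information (van Trees, 1968). Projecting the estimate on the span of the $V^{1/2}\phi_k^{(m)}$, we see that, up to $o(J^{-2p})$, the Bayes risk is at least

$$\sum_{\epsilon J\leqslant k<J}\frac{\int V(\phi_k^{(m)})^2}{n\{1+o(1)\}+(1+\epsilon)\varsigma_k^{-2}}\geqslant\Big\{\frac{1-\epsilon}{1+\epsilon}-o(1)\Big\}\frac{\int V}n\sum_{\epsilon J\leqslant k<J}(\pi k)^{2m}\{1-(k/J)^p\}.$$

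As $n\to\infty$ and then $\epsilon\to0$, the ratio of this bound to

$$\frac{\int V}n\,\frac{p(\pi J)^{d'}}{\pi d'(p+d')}=\mathcal R_n(\theta_0)$$

tends to one. Letting $\epsilon\to0$ sufficiently slowly yields $\theta_n$, and $\mathcal R_n(\theta_n)\sim\mathcal R_n(\theta_0)$ by (A·5). □

*Proof of Theorem 2.* In (A·17), take $U=\omega$ and $\zeta=c_1J^{-s-1}\phi_J$, with $J=\lfloor c_2\rho_n^{-1/p}\rfloor$. By Lemma 5, choosing $c_1$ and then $c_2$ small gives $\theta_n\in\Theta_1(\rho_n)$. Put $\epsilon_n=J^{-s-1}$. Then $\|D\|\leqslant C\epsilon_n$ and $\|W\|_{-1}\leqslant C\epsilon_n/J$. We have $n\epsilon_n^2=O(J^{1/2})$ in case (i) and $n\epsilon_n^2=o(J)$ in case (ii). In both cases $\epsilon_n^2=o(n^{-6/7})$.

Work in $L^2(\mathbb R^2)$. Under $\theta_n$, write $e_i=Y_i+b(X_{i-1})$, where $b(X_{i-1})=E(e_i|X_{i-1})$. Then

$$\|Y_i\|^2\leqslant\frac C{h_1h_2},\qquad E\|b\|^2\leqslant\frac{C\epsilon_n^2}{h_1}\to0.$$

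Let $\tilde v$ be the convolution of $v$ with $K_{h_1}\otimes K_{h_2}$, so that $\|\tilde v\|\leqslant\|v\|$. The inner product $\langle Y_i,v\rangle$ is $\tilde v(X_{i-1},X_i)$ minus its conditional mean. Writing $\mathcal F_i$ for the history up to time $i$, boundedness of $g$ gives

$$E(\langle Y_i,v\rangle^2|\mathcal F_{i-2})\leqslant C\|v\|^2,\qquad E(\langle Y_i,v\rangle^2|\mathcal F_{i-1})\leqslant C\|v\|^2/h_1.\tag{A·21}$$

Also $\langle Eb,v\rangle=\iint D\tilde vf_0(x)f_0(y)$. With $h_*=\min(h_1,h_2)$, (A·7) yields

$$\|Eb\|^2\leqslant C\epsilon_n^2\min\{1,(Jh_*)^{-2}\}.$$

Bounding the minimum by $(Jh_*)^{-1/2}$ in case (i), and by $(Jh_*)^{-1}$ in case (ii), shows that

$$\varkappa_n=n(h_1h_2)^{1/2}\|Eb\|^2\to0.$$

By (A·1), (A·21) and the Cauchy–Schwarz inequality, replacing each $e_i$ by $Y_i$ changes $S_h$ by $O_P\{\varkappa_n^{1/2}+(E\|b\|^2)^{1/2}\}=o_P(1)$. The terms with $|i-j|=1$ contribute a martingale with variance $O\{1/(nh_1)\}$, by (A·21). Thus

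$$S_h=2n^{-1}(h_1h_2)^{1/2}\sum_i\langle Y_i,\mathcal Y_{i-2}\rangle+o_P(1),\qquad\mathcal Y_i=\sum_{j\leqslant i}Y_j.\tag{A·22}$$

The same representation holds under $\theta_0$, for which we use primes.

Start the two chains at the same point, and couple each pair of transitions maximally. Let $\mathcal F_i$ now denote their joint history, and put $\delta=\sup|g-g_0|$, which tends to zero by (A·5). At each step the chains separate with probability at most $\delta$ and merge with probability at least $c$. Hence $\operatorname{pr}(X_i\ne X_i')\leqslant C\delta$.

Given $X_{i-2}=X_{i-2}'$, each of the pairs $(X_{i-1},X_i)$ and $(X_{i-1}',X_i')$ has subdensity at most $C\delta$ on the event that the pairs differ. When they agree, $Y_i$ and $Y_i'$ differ only in their centring. Consequently

$$E(\langle Y_i-Y_i',v\rangle^2|\mathcal F_{i-2})\leqslant C\{\delta+1(X_{i-2}\ne X_{i-2}')\}\|v\|^2.$$

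Orthogonality of martingale differences and Burkholder's inequality give

$$E\|\mathcal Y_i-\mathcal Y_i'\|^2\leqslant\frac{Cn\delta}{h_1h_2},\qquad E\|\mathcal Y_i\|^4\leqslant\frac{Cn^2}{(h_1h_2)^2}.$$

The difference of the two sums in (A·22) is the martingale

$$\sum_i\big(\langle Y_i-Y_i',\mathcal Y_{i-2}\rangle+\langle Y_i',\mathcal Y_{i-2}-\mathcal Y_{i-2}'\rangle\big).$$

By these bounds, (A·21) and the Cauchy–Schwarz inequality, its variance is at most $Cn^2\delta^{1/2}/(h_1h_2)$. The two values of $S_h$ therefore differ by $o_P(1)$. □
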